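\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\1}{\mathbf{1}}
\allowdisplaybreaks

\title[A Shadow Price Criterion for Market Making]{A Shadow Price Criterion for Optimal Market Making in Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

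\begin{document}

\begin{abstract}
Feil and Nendel solve the market making problem for a binary contract under uniform bounds and H\"older conditions. These exclude exploding order flow and prices that reach zero or one by the deadline. We allow every continuous positive volatility and all continuous order intensities that are bounded at a bid of zero and an ask of one, and we impose the terminal condition along price paths. For a finite inventory limit, we prove that the Hamilton--Jacobi--Bellman equation has a Sobolev solution if and only if there are shadow prices of locally bounded cost. The solution is unique and yields optimal quotes. It is classical if the coefficients are locally Dini continuous in the price, and no concave non-Dini modulus for the intensities suffices. Without an inventory limit, for the variance penalty and quotes that can be withdrawn, we obtain a second necessary and sufficient condition for existence, which measures the drift of the shadow price quadratically. In that case, we prove optimality of the feedback quotes and uniqueness in a growth class when the expected myopic profit is locally bounded.
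\end{abstract}

\maketitle

\section{Introduction}
This article concerns a market maker who quotes a contract paying \$1 if an event occurs and \$0 otherwise. Our aim is to determine exactly when the associated Hamilton--Jacobi--Bellman (HJB) equation can be solved, allowing volatility and order flow to become singular as the event is decided.

\subsection{Prices near Resolution}
Many events are decided gradually while the contract is still traded. The price is then a martingale that ends in $\{0,1\}$, a so-called win-martingale. Standard examples are the Gaussian score model, the model of \citet{BB}, and the Wright--Fisher deadline model, whose variance rate is $p(1-p)/(T-t)$. \citet{MRZ} use win-martingales to design automated market makers, and \citet{XMPW} find that the deadline model helps to forecast the volatility of \emph{Kalshi} contracts. In all three examples the volatility is unbounded. If orders arrive at the speed of information, so is the order flow.

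\subsection{Optimal Market Making Models}
The control approach of \citet{AS} was extended to inventory limits by \citet{GLF} and to general intensities by \citet{Gueant}. \citet{GJN} replace discrete orders by continuous flows. They work without inventory limits and, for linear intensities, allow unbounded coefficients.

The closest work is that of \citet{FN}, whose control problem we adopt. Their price is a transform of a latent diffusion with bounded coefficients, their intensities are bounded, and their inventory limit is finite. In addition to these standing hypotheses (their Assumption~3.1), their Assumption~3.4 requires, in the latent variable,
\begin{enumerate}[(i)]
\item a uniformly elliptic and parabolically H\"older continuous variance,
\item uniformly parabolically H\"older continuous intensities,
\item a terminal penalty of class $C^{2+\alpha}$.
\end{enumerate}
Their main result, Theorem~3.5, then gives a unique classical solution. Its proof uses the global Lipschitz continuity of the Hamiltonian, which fails for unbounded intensities. We know of no earlier necessary and sufficient condition for the solvability of this equation.

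\subsection{Main Contributions}
We assume that the volatility is continuous and positive, that the intensities are continuous and bounded at the two least attractive quotes, and that the terminal penalty is bounded and continuous in the price and converges along price paths. The terminal condition is imposed along these paths.

For a finite inventory limit, Theorem~\ref{thm:main} shows that a Sobolev solution exists if and only if each unit of inventory has a \emph{shadow price} of locally bounded cost. This is a process that ends at the settlement value of the unit. Its cost is its expected absolute drift plus the expected profit from quoting myopically against it. The solution is unique, and it provides optimal quotes by Theorem~\ref{thm:ver}. Corollary~\ref{cor:myopic} makes the criterion explicit for balanced order flow.

The solution is classical if the coefficients are locally Dini continuous in the price. In the model of \citet{FN}, conditions (i) and (iii) above are therefore not needed for existence and uniqueness, and (ii) can be reduced to a local Dini condition in one variable (Corollary~\ref{cor:FN}). Proposition~\ref{prop:sharp} shows that the Dini condition is sharp. Optimal quotes exist without any of (i)--(iii).

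Theorem~\ref{thm:inf} removes the inventory limit, for the variance penalty and quotes that can be withdrawn. Existence is again characterized by a shadow price, now with a quadratic cost of drift. The least cost $\fe$ equals the value at zero inventory up to an error of order $(1+\fe)^{2/3}$. If the expected myopic profit is locally bounded, we also obtain optimal quotes and uniqueness in a growth class.

Shadow prices are a standard tool for markets with frictions, see \citet{CK} and \citet{GR}. \citet{KM} use them for liquidity provision. The necessity part of Theorem~\ref{thm:inf} rounds a real-valued inventory to the integers. This is in the spirit of the fluid bound of \citet{GvR} and the online rounding of \citet{Alaei}. The linear regularity result behind the Dini condition is known, cf.\ \citet{DEK}, and Proposition~\ref{prop:sharp} adapts the usual counterexample for linear equations.

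Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to resolving markets, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Market Model and Control Problem}\label{sec:model}

\subsection{The Model}
Let $T>0$ and $D:=[0,T)\times(0,1)$. We exhaust $D$ by the rectangles
\[
D_n:=\big[0,(1-2^{-n})T\big)\times(2^{-n},1-2^{-n}),\qquad n\ge2.
\]
A property holds \emph{locally} if it holds on every compact subset of $D$.

\subsubsection{Price Dynamics}
Let $\varsigma\colon D\to(0,\infty)$ be continuous. For each initial state $(t,p)\in D$, the equation
\[
dp_s=\varsigma(s,p_s)\,dW_s,\qquad p_t=p,
\]
has a weak solution until $(s,p_s)$ leaves $D$ \citep[Chapters 7 and 10]{SV}. We fix one, on a space whose filtration $(\F_s)$ satisfies the usual conditions, and suppress $(t,p)$ in the notation. Let $\tau_n$ be the exit time of $(s,p_s)$ from $D_n$, where $n$ is always so large that $(t,p)\in D_n$. Trading ends at $\zeta:=\lim_n\tau_n\le T$, and $\F_{\zeta-}:=\sigma(\bigcup_n\F_{\tau_n})$. For a function $u$ on $D$, we abbreviate $u(s):=u(s,p_s)$.

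The price is a bounded martingale. Hence it has a limit $p_\zeta\in[0,1]$, and
\begin{equation}\label{eq:var}
\E\Big[\int_s^\zeta\varsigma(u)^2\,du\,\Big|\,\F_s\Big]\le p_s(1-p_s)\le\tfrac14 .
\end{equation}
The first inequality is an equality if $p_\zeta\in\{0,1\}$ a.s.

\subsubsection{Order Intensities and Inventory}
Quotes lie in a compact set $\Pi\subseteq[0,1]$ containing $0$ and $1$, such as $[0,1]$ or a tick grid. Inventory lies in $\cQ:=\{q\in\Z:|q|\le Q\}$, where $Q\in\{1,2,\dots,\infty\}$. Trades have size one. A size $\Delta$ reduces to this case on dividing inventory, wealth and terminal penalty by $\Delta$ and multiplying the risk aversion $\gamma$ below by $\Delta$.

Let $\Lambda^b,\Lambda^a\colon D\times\Pi\to[0,\infty)$ be continuous. A \emph{strategy} is a predictable $\Pi^2$-valued process $\pi=(\pi^b,\pi^a)$. Purchases and sales are counted by processes $N^b$ and $N^a$ with intensities
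\[
\lambda^b_s=\Lambda^b(s,p_s,\pi^b_s)\1_{\{q_{s-}<Q\}},\qquad
\lambda^a_s=\Lambda^a(s,p_s,\pi^a_s)\1_{\{q_{s-}>-Q\}},
\]
where $q_s=q+N^b_s-N^a_s$. As in \citet{FN}, they are obtained by thinning two $(\F_s)$-Poisson random measures, independent of each other and of $W$. Cash satisfies $dX_s=\pi^a_s\,dN^a_s-\pi^b_s\,dN^b_s$ and $X_t=0$. We define the \emph{activity} $A$ by
\[
\bar\Lambda:=\max_{\pi\in\Pi}\Lambda^b(\,\cdot\,,\pi)+\max_{\pi\in\Pi}\Lambda^a(\,\cdot\,,\pi),\qquad A_s:=\int_t^s\bar\Lambda(u)\,du .
\]
There are finitely many trades before each $\tau_n$, and finitely many in total on $\{A_\zeta<\infty\}$.

\subsection{The Optimization Problem}
Let $\gamma>0$ and let $\Phi\colon(0,1)\times\cQ\to\R$ be a terminal penalty. The main example is the variance penalty
\begin{equation}\label{eq:SV}\tag{SV}
\Phi(p,q)=-\gamma_Tq^2p(1-p),\qquad\gamma_T\ge0 .
\end{equation}
With $r^\pi_s:=\lambda^b_s(p_s-\pi^b_s)+\lambda^a_s(\pi^a_s-p_s)$, integration by parts gives
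\[
\E[X_{\tau_n}+q_{\tau_n}p_{\tau_n}]=qp+\E\int_t^{\tau_n}r^\pi_s\,ds .
\]
For $Q<\infty$, the market maker therefore maximizes
\[
J(t,p,q;\pi):=\limsup_{n\to\infty}\E\Big[\int_t^{\tau_n}\big(r^\pi_s-\gamma q_s^2\varsigma(s)^2\big)\,ds+\Phi(p_{\tau_n},q_{\tau_n})\Big].
\]
In the model of \citet{FN}, $qp+J$ is their objective with zero initial cash, by dominated convergence. We treat $Q=\infty$ in Section~\ref{sec:inf}.

\subsection{The Hamilton--Jacobi--Bellman Equation}
Let $G^b(p,\pi):=p-\pi$, $G^a(p,\pi):=\pi-p$, and, for $\circ\in\{b,a\}$ and $v\in\R^{\cQ}$,
\begin{align*}
H^\circ(t,p;z)&:=\max_{\pi\in\Pi}\Lambda^\circ(t,p,\pi)\big(G^\circ(p,\pi)-z\big),\\
F^q(t,p;v)&:=\1_{\{q<Q\}}H^b(t,p;v^q-v^{q+1})+\1_{\{q>-Q\}}H^a(t,p;v^q-v^{q-1}).
\end{align*}
We often omit the time and price arguments. With $\cL:=\partial_t+\frac12\varsigma^2\partial^2_{pp}$, the reduced HJB equation for $V=(V^q)_{q\in\cQ}$ is
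\begin{equation}\label{eq:HJB}\tag{HJB}
\cL V^q=\gamma q^2\varsigma^2-F^q(V)\qquad\text{on }D,\quad q\in\cQ .
\end{equation}
Let $\xi^q:=\lim_{s\uparrow\zeta}\Phi(p_s,q)$. The terminal condition is
\begin{equation}\label{eq:TC}\tag{TC}
\lim_{n\to\infty}\E\big|V^q(\tau_n)-\xi^q\big|=0\qquad\text{for all }(t,p)\in D,\ q\in\cQ .
\end{equation}
A \emph{strong solution} is a function $V$ with $V^q\in W^{1,2}_4(D_n)$ for all $n$ and $q$ that satisfies \eqref{eq:HJB} almost everywhere and \eqref{eq:TC}. It is \emph{classical} if $V^q\in C^{1,2}(D)$ for all $q$. Example~\ref{ex:res} shows that the value function need not satisfy the pointwise condition $V^q(T-,p)=\Phi(p,q)$.

\section{Main Results}\label{sec:main}
The following hypotheses are in force from now on.

\begin{assumption}[Global Assumptions]\label{ass}\
\begin{enumerate}
\item[(A1)] The volatility $\varsigma$ is continuous and positive on $D$.
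\item[(A2)] The intensities are continuous on $D\times\Pi$, and
\[
\lambda_0:=\sup_{(t,p)\in D}\big(\Lambda^b(t,p,0)+\Lambda^a(t,p,1)\big)<\infty .
\]
\item[(A3)] Each $\Phi(\,\cdot\,,q)$ is bounded and continuous, and the limit $\xi^q$ exists a.s.\ for every initial state.
\end{enumerate}
\end{assumption}

The natural case in (A2) is $\lambda_0=0$, where a bid of zero or an ask of one withdraws the quote. The limit in (A3) exists if $\Phi(\,\cdot\,,q)$ extends continuously to $[0,1]$ or if $p_\zeta\in(0,1)$ a.s.

\subsection{Verification Theorem}
Given a strong solution $V$, its \emph{feedback strategy} posts at time $s$, when $q_{s-}=j$, the smallest maximizers in
\[
H^b\big(s,p_s;V^j(s)-V^{j+1}(s)\big)\qquad\text{and}\qquad H^a\big(s,p_s;V^j(s)-V^{j-1}(s)\big).
\]
The quote on a side blocked by the inventory limit is irrelevant.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $Q<\infty$ and let $V$ be a strong solution. Then the upper limit defining $J$ is a limit in $[-\infty,\infty)$, and
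\[
V^q(t,p)=\max_\pi J(t,p,q;\pi).
\]
A strategy is optimal if and only if its unblocked quotes maximize the above Hamiltonians $ds\otimes d\mathbb P$-a.e. In particular, the feedback strategy is optimal.
\end{theorem}

The proof is given in Appendix~\ref{app:ver}.

\subsection{Existence and Uniqueness of a Solution}
An agent who values the contract at $y\in\R$ and ignores inventory can earn at the rate
\[
R(t,p;y):=\max_{\pi\in\Pi}\Lambda^b(t,p,\pi)(y-\pi)^++\max_{\pi\in\Pi}\Lambda^a(t,p,\pi)(\pi-y)^+ .
\]
Thus $R(y)=H^b(p-y)^++H^a(y-p)^+$. This function is convex and $\bar\Lambda$-Lipschitz in $y$.

A \emph{shadow price} with terminal value $\vartheta\in L^1(\F_{\zeta-})$ is a process
\[
y_s=\E\Big[\vartheta-\int_s^\zeta\beta_u\,du\,\Big|\,\F_s\Big],\qquad t\le s<\zeta,
\]
where $\beta$ is progressively measurable and $\E\int_t^\zeta|\beta_s|\,ds<\infty$. We take c\`adl\`ag versions, so that $y_s\to\vartheta$ a.s.\ as $s\uparrow\zeta$. The \emph{cost} of $y$ is
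\[
\E\int_t^\zeta\big(|\beta_s|+R(s,p_s;y_s)\big)\,ds .
\]
Let $\fc^q(t,p)\in[0,\infty]$ be the infimum of the cost over all shadow prices with terminal value $p_\zeta+\xi^{q+1}-\xi^q$. This terminal value is the worth at settlement of one more unit at inventory $q$. Note that $\fc^q$ involves neither $\gamma$ nor the other inventory levels.

We call a function \emph{locally Dini in $p$} if, on each compact set and uniformly in its other variables, it has a nondecreasing modulus of continuity $\omega$ in $p$ with $\int_0^1\omega(r)r^{-1}\,dr<\infty$.

\begin{theorem}\label{thm:main}
Let $Q<\infty$.
\begin{enumerate}[(i)]
\item A strong solution exists if and only if $\fc^q$ is locally bounded for all $-Q\le q<Q$.
\item There is at most one strong solution.
\item If $\varsigma$, $\Lambda^b$ and $\Lambda^a$ are locally Dini in $p$, every strong solution is classical. This also holds for $Q=\infty$.
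\end{enumerate}
\end{theorem}

The simplest shadow price is the market price. Its cost is the \emph{expected myopic profit}
\[
m(t,p):=\E\int_t^\zeta\big(h^b(s)+h^a(s)\big)\,ds,\qquad h^\circ:=H^\circ(\,\cdot\,;0)\ge0 .
\]
We call the order flow \emph{balanced} if $h^b\vee h^a\le C(1+h^b\wedge h^a)$ on $D$ for some constant $C$.

\begin{corollary}\label{cor:myopic}
Let $Q<\infty$. Suppose that, for every initial state, $\xi^q$ does not depend on $q$ a.s.\ on $\{A_\zeta=\infty\}$. Then a strong solution exists if $m$ is locally bounded. For balanced order flow, this condition is also necessary.
\end{corollary}

Assumption~3.1 of \citet{FN} implies our Assumption~\ref{ass} with $\Pi=[0,1]$ and $Q<\infty$. It also implies that $\varsigma$ is bounded and Lipschitz in $p$, that $\zeta=T$ and $p_T\in(0,1)$, and that the intensities are bounded. By their Proposition~3.2, the maximizers in $H^b$ and $H^a$ are then unique.

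\begin{corollary}\label{cor:FN}
Under Assumption~3.1 of \citet{FN} alone, there is a unique strong solution $V$, and its feedback quotes are the almost everywhere unique optimal quotes. The function $V$ is bounded and extends continuously to $[0,T]\times(0,1)$ with $V^q(T,p)=\Phi(p,q)$. If the intensities are locally Dini in $p$, then $V$ is the only $C^{1,2}$ solution of \eqref{eq:HJB} that is bounded and has such an extension.
\end{corollary}

\begin{proposition}\label{prop:sharp}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(r)r^{-1}\,dr=\infty$. There is a model that satisfies Assumptions~3.1, 3.4(i) and 3.4(iii) of \citet{FN} and
\[
|\Lambda^\circ(t,p,\pi)-\Lambda^\circ(t',p',\pi)|\le\omega\big(|t-t'|^{1/2}+|p-p'|\big),\qquad\circ\in\{b,a\},
\]
but has no classical solution.
\end{proposition}

These results are proved in Appendices~\ref{app:main} and~\ref{app:sharp}.

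\subsection{Removing the Inventory Limit}\label{sec:inf}
Let $Q=\infty$ and $\lambda_0=0$, and let $\Phi$ be given by \eqref{eq:SV}. We combine the two penalties in the random measure
\[
\mu(ds):=\gamma\varsigma(s)^2\1_{\{t\le s<\zeta\}}\,ds+\nu\,\delta_\zeta(ds),\qquad\nu:=\gamma_Tp_\zeta(1-p_\zeta).
\]
Its expected mass is at most $(\gamma+\gamma_T)/4$. Let $\mathcal X$ be the Hilbert space of predictable processes $x$ with $\|x\|^2:=\E\int x^2\,d\mu<\infty$. Each $x\in\mathcal X$ defines a shadow price
\[
y^x_s:=p_s-2\,\E\Big[\int_{[s,\zeta]}x\,d\mu\,\Big|\,\F_s\Big]
\]
with drift $2\gamma\varsigma^2x$ and terminal value $p_\zeta-2\nu x_\zeta$. Set
\[
\fe(t,p):=\inf_{x\in\mathcal X}\Big\{\|x\|^2+\E\int_t^\zeta R(s,p_s;y^x_s)\,ds\Big\}\le m(t,p).
\]
We also need the following finite activity condition:
\begin{equation}\label{eq:FA}\tag{FA}
A_\zeta<\infty\quad\text{a.s.\ on }\{\nu>0\},\text{ for every initial state.}
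\end{equation}
It holds if the intensities are bounded or if $p_\zeta\in\{0,1\}$ a.s. Since $r^\pi\le h^b+h^a$, the objective
\[
J_\infty(t,p,q;\pi):=\E\Big[\int_t^\zeta r^\pi_s\,ds-\int q_s^2\,\mu(ds)\Big]\in[-\infty,\infty)
\]
is defined for every strategy if \eqref{eq:FA} holds and $m$ is finite.

\begin{theorem}\label{thm:inf}
Let $Q=\infty$ and $\lambda_0=0$, and let $\Phi$ be given by \eqref{eq:SV}.
\begin{enumerate}[(i)]
\item A strong solution exists if and only if \eqref{eq:FA} holds and $\fe$ is locally bounded.
\item In that case, the problem with inventory limit $N$ has a strong solution $V_N$ for every finite $N$. As $N\to\infty$, these increase to the smallest strong solution $V_\infty$, and
\begin{equation}\label{eq:gap}
0\le\fe-V^0_\infty\le(3+\gamma+\gamma_T)(1+\fe)^{2/3}\qquad\text{on }D .
\end{equation}
\item Suppose that \eqref{eq:FA} holds and $m$ is locally bounded. Then $V^q_\infty(t,p)=\max_\pi J_\infty(t,p,q;\pi)$, and the feedback strategy of $V_\infty$ is optimal. Moreover, $V_\infty$ is the only strong solution $V$ for which $V^*:=\sup_q(V^q)^+$ is locally bounded and, for every initial state, the sequence $V^*(\tau_n)$ is uniformly integrable and tends to zero in probability on $\{A_\zeta=\infty\}$.
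\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:inf}. It also shows that $V^q_\infty\le m$. For bounded intensities, $V_\infty$ is thus the only strong solution that is bounded above.

\section{Application to Resolving Markets}\label{sec:ex}
In this section, $\Pi=[0,1]$, the penalty is \eqref{eq:SV}, $\rho(p):=p(1-p)$, and
\[
\varsigma(t,p)=\frac{v(p)}{\sqrt{T-t}},
\]
where $v$ is positive and locally Lipschitz on $(0,1)$. This covers the three models named in the introduction. Since $\int_t^\zeta\varsigma(s)^2ds<\infty$ by \eqref{eq:var}, we have $p_\zeta\in\{0,1\}$ a.s. Hence $\xi^q=0$ and \eqref{eq:FA} holds.

\begin{example}[Bounded Order Flow]\label{ex:res}
Let $Q<\infty$, and let the intensities be bounded and locally Dini in $p$. There is a unique classical solution by Theorem~\ref{thm:main} and Corollary~\ref{cor:myopic}. The expected number of trades is $O(T-t)$, uniformly over strategies. Theorem~\ref{thm:ver} and \eqref{eq:var}, applied at $t$ and at the first trade, give
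\[
V^q(t,p)=-\gamma q^2\rho(p)+O(T-t).
\]
So the pointwise terminal condition fails unless $\gamma=\gamma_T$.
\end{example}

\begin{example}[A Threshold for Exploding Order Flow]\label{ex:thr}
For $\kappa\ge0$, let
\[
\Lambda^\circ=\varsigma^2\rho^{-\kappa}\min\big\{(1-G^\circ/\rho)^+,2\big\}.
\]
Then $\lambda_0=0$ and $h^b=h^a=\frac14\varsigma^2\rho^{1-\kappa}$. The occupation time formula and Tanaka's formula yield
\[
m(t,p)=\int_0^1(p\wedge u)(1-p\vee u)\,\rho(u)^{1-\kappa}\,du .
\]
Moreover, $\fe\ge m/2$ by \eqref{eq:min} below. For every $Q\le\infty$, a classical solution therefore exists if and only if $\kappa<3$, and its feedback quotes are then optimal. For $\kappa\ge2$, we have $A_\zeta=\infty$ a.s., because the log-odds of the price would converge to a finite limit on $\{\int_t^\zeta\varsigma^2\rho^{-2}ds<\infty\}$.
\end{example}

\begin{example}[One-Sided Order Flow]
Keep $\Lambda^a$ from Example~\ref{ex:thr} and let $\Lambda^b=0$. For $x\equiv-1/(2\gamma)$, we get $y^x_s=p_s+\rho(p_s)$ and $R(y^x)=0$. Hence $\fe\le\rho/(4\gamma)$, and a classical solution exists for all $\kappa$ and all $Q\le\infty$. Since $m=\infty$ for $\kappa\ge3$, shadow prices cannot be replaced by the market price in either criterion.
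\end{example}

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, shadow prices decide whether the HJB equation is solvable. Their drift is measured in $L^1$ under an inventory limit, and in a weighted $L^2$ space in the unconstrained setting of Theorem~\ref{thm:inf}. Classical regularity is a separate, local matter, for which Dini continuity in the price is a sharp sufficient condition.

We have considered one contract with a continuous price. Without an inventory limit and without a locally bounded myopic profit, we obtain the smallest solution, but we do not prove uniqueness or the existence of an optimal strategy.

\appendix

\section{Auxiliary Results}\label{app:aux}
We use the following facts for $\partial_t+a\,\partial^2_{pp}$ on a bounded rectangle $[t_1,t_2)\times I$, where $a$ is continuous and positive on the closure. The parabolic boundary consists of the points with $t=t_2$ or $p\in\partial I$.
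\begin{enumerate}
\item[(L1)] For $f\in L^4$, the equation $u_t+au_{pp}=f$ has a unique solution in $W^{1,2}_4$ that vanishes on the parabolic boundary.
\item[(L2)] On a subrectangle at positive distance from the parabolic boundary, the $W^{1,2}_4$ norm of any $u\in W^{1,2}_4$ is at most $C(\|u\|_{L^4}+\|u_t+au_{pp}\|_{L^4})$.
\item[(L3)] The $W^{1,2}_4$ norm controls a H\"older norm of $u$ and of $u_p$.
\item[(L4)] It\^o's formula holds on $[t,\tau_n]$ for $u\in W^{1,2}_4(D_n)$, with any version of $\cL u$.
\end{enumerate}
For (L1)--(L3), see \citet[Theorem IV.9.1, Section IV.10, Lemma II.3.3]{LSU}. For (L4), see \citet[Section 2.10]{Krylov}.

Let $Q<\infty$. Consider $\R^\cQ$-valued processes $Y$ on $[t,\tau_n]$ such that each $Y^q$ is a c\`adl\`ag martingale plus the time integral of a drift in $L^1(ds\otimes d\mathbb P)$. We call $Y$ an \emph{upper process} if the drift of each $Y^q$ is at most $\gamma q^2\varsigma^2-F^q(Y)$, and a \emph{lower process} if it is at least this quantity. By (L4), a solution of \eqref{eq:HJB} evaluated along the price is both.

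\begin{lemma}[Comparison]\label{lem:comp}
If $Y$ is a lower and $Y'$ an upper process, then on $[t,\tau_n]$
\[
\max_q\,(Y^q_s-Y'^q_s)\le\E\big[\max_q\,(Y^q_{\tau_n}-Y'^q_{\tau_n})\,\big|\,\F_s\big].
\]
In particular, if this applies for all $n$, and $Y_{\tau_n}$ and $Y'_{\tau_n}$ have $L^1$ limits $Y_\zeta\le Y'_\zeta$, then $Y\le Y'$ on $[t,\zeta)$.
\end{lemma}

\begin{proof}
Adding the same martingale to all components of $Y'$ changes neither the drifts nor $F(Y')$. We may thus assume that $Z:=Y-Y'$ satisfies $Z_{\tau_n}\le0$, and must show $Z^*:=\max_qZ^q\le0$. Let $L$ bound $\bar\Lambda$ on $D_n$. The Hamiltonians are nonincreasing and Lipschitz in $z$, so
\[
F^q(Y)-F^q(Y')\le L(Z^*-Z^q).
\]
Hence the drift of $e^{-Ls}Z^q_s$ is at least $-Le^{-Ls}Z^*_s$, and
\[
Z^q_s\le L\,\E\Big[\int_s^{\tau_n}(Z^*_u)^+\,du\,\Big|\,\F_s\Big].
\]
The bounded function $\phi(s):=\E[(Z^*_s)^+\1_{\{s<\tau_n\}}]$ therefore satisfies $\phi(s)\le L\int_s^T\phi(u)\,du$, and it vanishes by Gronwall's lemma.
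\end{proof}

The terminal value of a shadow price can be changed at finite cost wherever the activity is finite.

\begin{lemma}\label{lem:shift}
Let $y$ be a shadow price with terminal value $\vartheta$, and let $\theta\in L^1(\F_{\zeta-})$ vanish on $\{A_\zeta=\infty\}$. There is a shadow price with terminal value $\vartheta+\theta$ whose cost exceeds that of $y$ by at most $2\E|\theta|$.
\end{lemma}

\begin{proof}
Let $\theta_s:=\theta e^{-(A_\zeta-A_s)}$ and $d_s:=\E[\theta_s\,|\,\F_s]$ for $s<\zeta$. Then $\theta_s=\theta-\int_s^\zeta\theta_u\,dA_u$ and $\int_t^\zeta|\theta_u|\,dA_u\le|\theta|$. Taking conditional expectations gives
\[
d_s=\E\Big[\theta-\int_s^\zeta\bar\Lambda(u)d_u\,du\,\Big|\,\F_s\Big],\qquad\E\int_t^\zeta\bar\Lambda(u)|d_u|\,du\le\E|\theta| .
\]
Since $R$ is $\bar\Lambda$-Lipschitz, $y+d$ has the required properties.
\end{proof}

For the next lemma, cf.\ \citet{DEK}. We include the short Campanato-type proof of the version that we need.

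\begin{lemma}\label{lem:dini}
Let $O\subseteq D$ be relatively open, and let $a>0$ and $f$ be continuous and locally Dini in $p$ on $O$. Every solution $u\in W^{1,2}_{4,\mathrm{loc}}(O)$ of $u_t+au_{pp}=f$ belongs to $C^{1,2}(O)$.
\end{lemma}

\begin{proof}
Let $z=(t_0,p_0)$ range over a compact subset of $O$, and let $\omega$ be a Dini modulus of $a$ and $f$ near this set. All constants below are independent of $z$. For small $r$, let $\|\cdot\|_r$ be the root mean square over $C_r:=[t_0,t_0+r^2)\times(p_0-r,p_0+r)$. Let $M_r$ be the mean of $u_{pp}$ over $C_r$, and $\phi_r:=\|u_{pp}-M_r\|_r$.

Put $a_0(t):=a(t,p_0)$ and $f_0(t):=f(t,p_0)$. By (L1), we can solve
\[
w_t+a_0w_{pp}=f-f_0+(a_0-a)u_{pp}
\]
on $C_r$ with zero boundary values. Multiplying by $w_{pp}$ and integrating gives
\[
\|w_{pp}\|_r\le C\omega(r)(1+\phi_r+|M_r|).
\]
Since $(\partial_t+a_0\partial_{pp}^2)(u-w)=f_0$, the function $g:=(u-w)_{pp}$ solves $g_t+a_0g_{pp}=0$ in distributions. After a time change, this is the heat equation. So, for $\kappa\le\frac12$, the oscillation of $g$ on $C_{\kappa r}$ is at most $C\kappa\|g-M_r\|_r$. Consequently,
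\[
\phi_{\kappa r}\le C\kappa\phi_r+C\kappa^{-3/2}\omega(r)(1+\phi_r+|M_r|),\qquad|M_{\kappa r}-M_r|\le\kappa^{-3/2}\phi_r .
\]
Fix $\kappa$ with $C\kappa\le\frac12$, and let $r_k:=\kappa^kr_0$ and $S_k:=\sum_{j\le k}\phi_{r_j}$. Then
\[
\phi_{r_{k+1}}\le\tfrac12\phi_{r_k}+C'\omega(r_k)(1+|M_{r_0}|+S_k).
\]
Choose $r_0$ with $C'\sum_k\omega(r_k)\le\frac14$. Summation gives $S_k\le4\phi_{r_0}+1+|M_{r_0}|$, which is bounded in $z$. Thus $\phi_{r_{k+1}}\le\frac12\phi_{r_k}+C''\omega(r_k)$, and $(\phi_{r_k})$ is dominated by a summable sequence independent of $z$. The continuous functions $z\mapsto M_{r_k}$ therefore converge uniformly. Their limit equals $u_{pp}$ a.e.\ by Lebesgue differentiation. So $u_{pp}$ and $u_t=f-au_{pp}$ are continuous.
\end{proof}

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}
Let $\pi$ be a strategy. With $j=q_{s-}$, set
\begin{align*}
\delta^\pi_s:=F^j(V(s))&-\lambda^b_s\big(p_s-\pi^b_s+V^{j+1}(s)-V^j(s)\big)\\
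&-\lambda^a_s\big(\pi^a_s-p_s+V^{j-1}(s)-V^j(s)\big),
\end{align*}
omitting a blocked side. Then $\delta^\pi_s\ge0$, with equality exactly when the unblocked quotes are maximizers. Apply (L4) to each $V^j$ and the product rule to $\sum_j\1_{\{q_s=j\}}V^j(s)$. On $[t,\tau_n]$, the intensities, $V$, and $\varsigma\,\partial_pV$ are bounded. Hence
\begin{equation}\label{eq:dynkin}
\E\Big[V^{q_{\tau_n}}(\tau_n)+\int_t^{\tau_n}\big(r^\pi_s-\gamma q_s^2\varsigma(s)^2\big)ds\Big]=V^q(t,p)-\E\int_t^{\tau_n}\delta^\pi_s\,ds .
\end{equation}
By \eqref{eq:TC} and (A3), $\E\max_j|V^j(\tau_n)-\Phi(p_{\tau_n},j)|\to0$. So the limit defining $J$ exists, and
\[
J(t,p,q;\pi)=V^q(t,p)-\E\int_t^\zeta\delta^\pi_s\,ds .
\]
The smallest maximizer is a lower semicontinuous, hence Borel, function of the state. The feedback strategy can be constructed from trade to trade on each $[t,\tau_n]$, where the intensities are bounded. It is predictable and has $\delta^\pi=0$. \qed

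\section{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from Lemma~\ref{lem:comp}. By (L3), a strong solution is continuous and locally Lipschitz in $p$. Under the hypothesis of (iii), the right-hand side of \eqref{eq:HJB} is thus continuous and locally Dini in $p$, and Lemma~\ref{lem:dini} applies. It remains to prove (i). Constants $C$ do not depend on $(t,p)$ or $n$.

\emph{Step 1: A lower process.} The quotes $\pi^b=0$ and $\pi^a=1$ show that
\begin{equation}\label{eq:Hlow}
H^\circ(z)\ge-\lambda_0|z| .
\end{equation}
Let $C_0:=2\|\Phi\|_\infty+\gamma Q^2/4$ and
\[
\underline Y^q_s:=\E\Big[\xi^q-\int_s^\zeta\big(\gamma q^2\varsigma(u)^2+2\lambda_0C_0\big)du\,\Big|\,\F_s\Big].
\]
By \eqref{eq:var}, we have $|\underline Y^q|\le C_1$ for a constant $C_1$, and any two components differ by at most $C_0$. Hence $F^q(\underline Y)\ge-2\lambda_0C_0$, and $\underline Y$ is a lower process. Moreover, $\underline Y^q_{\tau_n}\to\xi^q$ in $L^1$.

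\emph{Step 2: Necessity.} Let $V$ be a strong solution. Lemma~\ref{lem:comp} gives $V^q\ge-C_1$. So $S:=\sum_q(V^q+C_1)$ is nonnegative and dominates each $|V^{q+1}-V^q|$. Let $\Sigma$ be the sum of the absolute values of the $4Q$ Hamiltonians occurring in $\sum_qF^q(V)$. By \eqref{eq:Hlow}, $\sum_qF^q(V)\ge\Sigma-cS$ with $c:=8Q\lambda_0$. Thus $\cL S-cS\le C\varsigma^2-\Sigma$. It\^o's formula for $e^{-cs}S(s)$, together with \eqref{eq:var} and monotone convergence, gives
\[
\E\int_t^\zeta\Sigma(s)\,ds\le e^{cT}\big(S(t,p)+C\big).
\]
Now consider
\begin{equation}\label{eq:yq}
y^q_s:=p_s+V^{q+1}(s)-V^q(s).
\end{equation}
Its drift $\beta^q$ satisfies $|\beta^q|\le C\varsigma^2+\Sigma$, and $R(y^q)\le\Sigma$. On $\{s\le\tau_n\}$, we have $y^q_s=\E[y^q_{\tau_n}-\int_s^{\tau_n}\beta^q_u\,du\,|\,\F_s]$. Letting $n\to\infty$ and using \eqref{eq:TC}, we see that $y^q$ is a shadow price with terminal value $p_\zeta+\xi^{q+1}-\xi^q$. Hence $\fc^q\le C(1+S)$, which is locally bounded.

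\emph{Step 3: Local solutions.} Choose smooth functions $\Phi_n(\,\cdot\,,q)$ within $1/n$ of $\Phi(\,\cdot\,,q)$ on $[2^{-n},1-2^{-n}]$. For $u\in C(\overline{D_n};\R^\cQ)$, let $\Gamma u$ solve
\[
\cL(\Gamma u)^q=\gamma q^2\varsigma^2-F^q(u)
\]
on $D_n$, with values $\Phi_n$ on the parabolic boundary. This is possible by (L1). If $L$ bounds $\bar\Lambda$ on $D_n$, then (L4) gives
\[
\|(\Gamma u-\Gamma u')(t,\cdot)\|_\infty\le2L\int_t^{(1-2^{-n})T}\|(u-u')(s,\cdot)\|_\infty\,ds .
\]
As in \citet{FN}, $\Gamma$ is therefore a contraction for an exponentially weighted supremum norm. Its fixed point $U_n$ lies in $W^{1,2}_4(D_n)$ and solves \eqref{eq:HJB} on $D_n$.

\emph{Step 4: Sufficiency.} Suppose that all $\fc^j$ are locally bounded. Fix $(t,p)$ and, for $-Q\le j<Q$, choose a shadow price $y^j$ with drift $\beta^j$, terminal value $p_\zeta+\xi^{j+1}-\xi^j$, and cost at most $\fc^j(t,p)+1$. Set $k_s:=\sum_j(|\beta^j_s|+R(y^j_s))$ and
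\[
\overline Y^q_s:=\E\Big[\xi^q+\int_s^\zeta\Big(k_u-\sum_{j<q}\beta^j_u\Big)du\,\Big|\,\F_s\Big].
\]
Then $\overline Y^{q+1}_s-\overline Y^q_s=y^q_s-p_s$, so that $F^q(\overline Y)\le\sum_jR(y^j)$. The drift of $\overline Y^q$ is at most $-\sum_jR(y^j)$. Hence $\overline Y$ is an upper process, and $\overline Y^q_{\tau_n}\to\xi^q$ in $L^1$.

Let
\[
\varepsilon_n:=\max_q\Big(|\Phi_n(p_{\tau_n},q)-\underline Y^q_{\tau_n}|+|\Phi_n(p_{\tau_n},q)-\overline Y^q_{\tau_n}|\Big).
\]
Then $\E\varepsilon_n\to0$ and $\E\varepsilon_n\le C(1+\sum_j\fc^j(t,p))$. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:sand}
\underline Y^q_s-\E[\varepsilon_n|\F_s]\le U^q_n(s)\le\overline Y^q_s+\E[\varepsilon_n|\F_s]\qquad\text{on }[t,\tau_n].
\end{equation}
Taking $s=t$ and expectations, we find $|U^q_n|\le C(1+\sum_j\fc^j)$ on $D_n$. So the $U_n$ are locally bounded, uniformly in $n$. By (L2) and (L3), a subsequence converges locally uniformly, and weakly in every $W^{1,2}_4(D_l)$, to a solution $V$ of \eqref{eq:HJB}. For each initial state, passing to the limit in \eqref{eq:sand} at $s=\tau_l$ gives $\underline Y^q_{\tau_l}\le V^q(\tau_l)\le\overline Y^q_{\tau_l}$. This implies \eqref{eq:TC}.
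\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:myopic}]
Lemma~\ref{lem:shift}, applied to $y_s=p_s$ and $\theta=\xi^{q+1}-\xi^q$, gives $\fc^q\le m+4\|\Phi\|_\infty$. Conversely, $R(y)\ge h^b$ for $y\ge p$ and $R(y)\ge h^a$ for $y\le p$. Hence
\begin{equation}\label{eq:min}
R(y)\ge h^b\wedge h^a\qquad\text{for all }y\in\R .
\end{equation}
For balanced order flow, this gives $m\le2C(T+\fc^q)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:FN}]
Both $A_\zeta$ and $m$ are bounded, so Corollary~\ref{cor:myopic} and Theorem~\ref{thm:ver} apply. The expected number of trades is at most $C(T-t)$, and $r^\pi$ and $\varsigma$ are bounded. Thus
\[
\big|J(t,p,q;\pi)-\E\Phi(p_T,q)\big|\le C(T-t)
\]
for all strategies, and the same bound holds for $V^q(t,p)$. Since $\E|p_T-p|^2\le C(T-t)$, the function $V$ is bounded and has the stated extension. Conversely, a bounded $C^{1,2}$ solution with this extension satisfies \eqref{eq:TC} by dominated convergence. Parts (ii) and (iii) of Theorem~\ref{thm:main} complete the proof.
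\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
In the model of \citet{FN}, the price is $f(L)$ for a latent diffusion $L$ with volatility $\sigma$, so that $\varsigma=(f'\sigma)\circ f^{-1}$. Take the logistic function $f$ and $\Phi=0$. Choose a smooth, positive, time-independent $\sigma$, constant outside a compact set, such that $\varsigma^2=2$ for $p\in[\frac14,\frac34]$.

Write $s=t-T/2$, $y=p-1/2$ and $d(s,y):=|s|^{1/2}+|y|$. Let $\chi\colon\R^2\to[0,1]$ be smooth, equal to $1$ on $\{d\le\frac12\}$ and to $0$ on $\{d\ge\frac34\}$. The polynomial $P:=y^2-2s$ satisfies $(\partial_s+\partial^2_{yy})P=0$. So $\eta:=(\partial_s+\partial^2_{yy})(P\chi)$ is supported in $\{\frac12\le d\le\frac34\}$, and the functions $\eta_k(s,y):=\eta(4^ks,2^ky)$ have disjoint supports. Set
\[
w:=\sum_{k\ge k_0}\omega(2^{-k})\,4^{-k}(P\chi)(4^ks,2^ky),\qquad\psi:=\sum_{k\ge k_0}\omega(2^{-k})\,\eta_k ,
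\]
with $k_0$ so large that all terms are supported in $(0,T)\times(\frac14,\frac34)$. The $k$th term of $w$ has $W^{1,2}_4$ norm $O(2^{-3k/4})$. Hence $w\in W^{1,2}_4$ and $\cL w=\psi$. Since $\sum_k\omega(2^{-k})=\infty$,
\begin{equation}\label{eq:blow}
w(0,0)=0\qquad\text{and}\qquad w(0,y)/y^2\to\infty\quad\text{as }y\to0 .
\end{equation}

At two points with parabolic distance $r$, the values of $\eta_k$ differ by at most $C\min\{1,2^kr\}$, and at most two indices $k$ contribute. Concavity and monotonicity give $\omega(2^{-k})\min\{1,2^kr\}\le\omega(r)$. So $\psi$ has modulus $C\omega$. For small $\varepsilon>0$, the intensities
\[
\Lambda^b:=(1+\varepsilon\psi)\,\pi,\qquad\Lambda^a:=(1+\varepsilon\psi)(1-\pi)
\]
have modulus $\omega$. They are bounded, strictly monotone and affine in $\pi$, so they meet all conditions in Assumption~3.1 of \citet{FN}.

Let $V$ be the strong solution. Then $F^q(V)=(1+\varepsilon\psi)B^q$, where $B^q$ is a Lipschitz function of $(p,V)$. By (L3), $B^q$ is locally parabolically $\alpha$-H\"older for some $\alpha\in(0,1)$. With $u:=p+V^1-V^0$, we have
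\[
B^0+B^1\ge\max_\pi\pi(u-\pi)^++\max_\pi(1-\pi)(\pi-u)^+>0 .
\]
Hence, for some $q\in\{0,1\}$, the value $B_*$ of $B^q$ at $(T/2,1/2)$ is positive. Near this point,
\[
\cL(V^q+\varepsilon B_*w)=2\gamma q^2-B^q-\varepsilon\psi\,(B^q-B_*).
\]
On the support of $\eta_k$, we have $|B^q-B_*|\le C2^{-k\alpha}$, while $\eta_k$ has $\alpha$-H\"older seminorm at most $C2^{k\alpha}$. So the functions $\eta_k(B^q-B_*)$ are uniformly $\alpha$-H\"older. As their supports are disjoint, the right-hand side above is H\"older continuous. By Lemma~\ref{lem:dini}, $V^q+\varepsilon B_*w$ is $C^{1,2}$ near $(T/2,1/2)$. By \eqref{eq:blow}, the symmetric second difference quotients of $V^q(T/2,\cdot)$ at $1/2$ tend to $-\infty$. Thus the only strong solution is not classical. \qed

\section{Proof of Theorem \ref{thm:inf}}\label{app:inf}
Since $\lambda_0=0$, the Hamiltonians are nonnegative and $R(y)=H^b(p-y)+H^a(y-p)$. The lower process of Appendix~\ref{app:main} becomes
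\[
\underline Y^q_s=-q^2\,\E\big[\mu([s,\zeta])\,\big|\,\F_s\big].
\]
A strong solution for an inventory limit larger than $N$, restricted to $|q|\le N$, gives an upper process for the limit $N$. Suppose that
\begin{equation}\label{eq:B}
V_N\text{ exists for all }N,\text{ and each }V^q_\infty:=\sup_{N\ge|q|}V^q_N\text{ is locally bounded.}
\end{equation}
Then $V_N$ increases with $N$ and $V_N^q(s)\ge\underline Y^q_s$, by Lemma~\ref{lem:comp}. Each equation in \eqref{eq:HJB} involves only three inventory levels. So (L2) and (L3) show that the components of $V_\infty$ lie in every $W^{1,2}_4(D_n)$ and solve \eqref{eq:HJB} with $Q=\infty$.

Sections~\ref{s:1} and~\ref{s:2} prove necessity in (i), and Section~\ref{s:3} proves sufficiency and (ii).

\subsection{Consequences of Solvability}\label{s:1}
Let $V$ be a strong solution. We show \eqref{eq:B}, $V_\infty\le V$, and \eqref{eq:FA}. Lemma~\ref{lem:comp} gives $V^q(s)\ge\underline Y^q_s\ge-Cq^2$. By It\^o's formula and \eqref{eq:var},
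\[
\E\int_t^\zeta F^q(V(s))\,ds\le V^q(t,p)+Cq^2 .
\]
Both terms of $F^q$ are nonnegative. As in Step~2 of Appendix~\ref{app:main}, the process $y^q$ in \eqref{eq:yq} is therefore a shadow price of locally bounded cost, with terminal value $p_\zeta-(2q+1)\nu$. So each $V_N$ exists by Theorem~\ref{thm:main}, and $V_N\le V$ by Lemma~\ref{lem:comp}.

Almost surely, $\int_t^\zeta R(y^q_s)\,ds<\infty$ and $y^q_s\to p_\zeta-(2q+1)\nu$ for all $q$. On $\{\nu>0\}$, one of these limits exceeds $2$ and another is below $-1$. We have $R(y)\ge\max_\pi\Lambda^b$ for $y\ge2$ and $R(y)\ge\max_\pi\Lambda^a$ for $y\le-1$. Hence $A_\zeta<\infty$ on $\{\nu>0\}$.

\subsection{The Rounding Estimate}\label{s:2}
\begin{lemma}\label{lem:round}
Under \eqref{eq:B}, we have for every $K\ge1$
\[
\Big(1-\frac1{2K}\Big)\fe\le V^0_\infty+2K+(\gamma+\gamma_T)K^2\qquad\text{on }D .
\]
\end{lemma}

Together with Section~\ref{s:1}, this shows that $\fe$ is locally bounded whenever a strong solution exists.

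\begin{proof}
Write $V:=V_\infty$ and $c:=1-\frac1{2K}$, and fix $(t,p)$.

\emph{Step 1: Growth in the inventory.} We claim that
\begin{equation}\label{eq:growth}
-Cj^2\le V^j\le V^0+|j| .
\end{equation}
The lower bound comes from $\underline Y$. Let $0<j\le N$, and let $\pi$ be a strategy for the limit $N$ with initial inventory $j$. Put $l_s:=(\min_{u\le s}q_u)^+$. Let $\pi'$ copy $\pi$, except that it withdraws the ask when $q_{s-}=l_{s-}>0$ and the bid when $q_{s-}=N$. Started from zero, $\pi'$ has inventory $q_s-l_s$, and $|q_s-l_s|\le|q_s|$. It omits at most $j$ sales, each with a gain of at most one. So $J(t,p,0;\pi')\ge J(t,p,j;\pi)-j$, and $V^j_N\le V^0_N+j$ by Theorem~\ref{thm:ver}. Negative $j$ are symmetric. Letting $N\to\infty$ proves \eqref{eq:growth}.

\emph{Step 2: Rounding weights.} Let $Z_1$ have density $e^{-|u|/K}/(2K)$, let $Z_2$ be independent and uniform on $[-\frac12,\frac12]$, and let $\psi$ be the density of $Z_1+Z_2$. For $x\in\R$ and $j\in\Z$, set
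\[
w_j(x):=\int_{j-1/2}^{j+1/2}\psi(u-x)\,du,\qquad\psi_j(x):=\psi\big(j+\tfrac12-x\big).
\]
Then $\sum_jw_j=\sum_j\psi_j=1$ and $w_j'=\psi_{j-1}-\psi_j$. Since $\psi(u')\ge e^{-|u-u'|/K}\psi(u)$ and $\int_0^1e^{-u/K}du\ge c$,
\begin{equation}\label{eq:w}
w_j\ge c\,\psi_j\qquad\text{and}\qquad w_{j+1}\ge c\,\psi_j .
\end{equation}
The weights $w_j(x)$ are the law of the integer nearest to $x+Z_1+Z_2$. Given $Z_1$, this integer has mean $x+Z_1$ and variance at most $\frac14$. As $\E Z_1^2=2K^2$,
\begin{equation}\label{eq:mom}
\sum_jj^2w_j(x)\le x^2+3K^2,\qquad\sum_j|j|\,w_j(0)\le2K .
\end{equation}

\emph{Step 3: A real-valued inventory.} Mollifying $R$ in $y$ and subtracting a constant, we obtain a function $R_n$ on $\overline{D_n}\times\R$ that is convex in $y$, has a bounded continuous derivative $\partial_yR_n$, and satisfies $R-\frac1n\le R_n\le R$. The functional
\[
I_n(x):=\|x\|^2+c\,\E\int_t^{\tau_n}R_n(y^x_s)\,ds
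\]
is convex, continuous and coercive on $\mathcal X$. Let $x=x^n$ be a minimizer, $y:=y^x$, and $g_s:=\partial_yR_n(s,p_s;y_s)$. By Fubini's theorem, the derivative of $I_n$ at $x$ in the direction $x'$ is
\[
2\,\E\int\Big(x_s-c\int_t^{s\wedge\tau_n}g_u\,du\Big)x'_s\,\mu(ds).
\]
It vanishes for all $x'$, so we may take $x_s=c\int_t^{s\wedge\tau_n}g_u\,du$. This process is bounded and Lipschitz, and it is constant after $\tau_n$. The definition of $y^x$ and Fubini's theorem now give
\begin{equation}\label{eq:foc}
c\,\E\int_t^{\tau_n}g_s(p_s-y_s)\,ds=2\|x\|^2 .
\end{equation}

\emph{Step 4: The rounded value process.} Let $M_s:=\sum_jw_j(x_s)V^j(s)$, and define $y^j$ by \eqref{eq:yq}. We apply It\^o's formula to each term of $M$, take expectations, and sum. This is justified because the weights decay exponentially in $j$, whereas $V^j$ and $F^j(V)$ are $O(1+j^2)$ on $\overline{D_n}$ by \eqref{eq:growth}. After summation by parts, and with the weights evaluated at $x_s$,
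\[
\E M_{\tau_n}-M_t=\E\int_t^{\tau_n}\sum_j\Big(w_j\big(\gamma j^2\varsigma^2-F^j(V)\big)+c\,g_s\psi_j\,(y^j_s-p_s)\Big)ds .
\]
By \eqref{eq:w} and the tangent inequality $R(y^j_s)\ge R_n(y_s)+g_s(y^j_s-y_s)$,
\begin{align*}
\sum_jw_jF^j(V)&=\sum_j\big(w_jH^b(p_s-y^j_s)+w_{j+1}H^a(y^j_s-p_s)\big)\\
&\ge c\sum_j\psi_jR(y^j_s)\ge cR_n(y_s)+c\,g_s\sum_j\psi_j\,(y^j_s-y_s).
\end{align*}
On substitution, the terms containing $y^j$ cancel. With \eqref{eq:mom} and \eqref{eq:foc}, we obtain
\[
\E M_{\tau_n}-M_t\le\E\int_{[t,\tau_n)}(x^2+3K^2)\,d\mu-c\,\E\int_t^{\tau_n}R_n(y_s)\,ds-2\|x\|^2 .
\]
On the other hand, $V^j(\tau_n)\ge\underline Y^j_{\tau_n}$, \eqref{eq:growth} and \eqref{eq:mom} give
\[
\E M_{\tau_n}\ge-\E\int_{[\tau_n,\zeta]}(x^2+3K^2)\,d\mu,\qquad M_t\le V^0(t,p)+2K .
\]
Combining the last two displays yields
\[
I_n(x^n)\le V^0(t,p)+2K+(\gamma+\gamma_T)K^2=:B .
\]

\emph{Step 5: Passage to the limit.} For $k\le n$, we have
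\[
\|x^n\|^2+c\,\E\int_t^{\tau_k}R(y^{x^n}_s)\,ds\le B+T/n .
\]
So a subsequence of $(x^n)$ converges weakly to some $x\in\mathcal X$. For fixed $k$, the left-hand side is a convex continuous functional of $x^n$, and hence weakly lower semicontinuous. Letting $n\to\infty$ and then $k\to\infty$ gives $c\,\fe(t,p)\le\|x\|^2+c\,\E\int_t^\zeta R(y^x_s)\,ds\le B$.
\end{proof}

\subsection{Existence of the Smallest Solution}\label{s:3}
Assume that \eqref{eq:FA} holds and $\fe$ is locally bounded. Fix $(t,p)$ and $x\in\mathcal X$ with $\E\int_t^\zeta R(y^x_s)\,ds<\infty$. The variable $\theta=\nu(2x_\zeta-2q-1)$ vanishes on $\{A_\zeta=\infty\}$. Applying Lemma~\ref{lem:shift} to $y^x$, using the Cauchy--Schwarz inequality, and minimizing over $x$, we get $\fc^q\le C_q(1+\fe)$. So every $V_N$ exists. Let
\[
\overline Y^q_s:=\E\Big[\int_{[s,\zeta]}(x^2-2qx)\,d\mu+\int_s^\zeta R(y^x_u)\,du\,\Big|\,\F_s\Big].
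\]
We have $\overline Y^{q+1}_s-\overline Y^q_s=y^x_s-p_s$ and $x^2-2qx\ge-q^2$. Hence $\overline Y$ is an upper process for every limit $N$, and $\overline Y^q_{\tau_n}\to\nu(x_\zeta^2-2qx_\zeta)\ge\xi^q$ in $L^1$. By Lemma~\ref{lem:comp},
\begin{equation}\label{eq:sand2}
\underline Y^q_s\le V^q_N(s)\le V^q_\infty(s)\le\overline Y^q_s .
\end{equation}
Taking $s=t$ and minimizing over $x$ gives $V^q_\infty\le C_q(1+\fe)$ and $V^0_\infty\le\fe$. Thus \eqref{eq:B} holds, and \eqref{eq:gap} follows from Lemma~\ref{lem:round} with $K=(1+\fe)^{1/3}$.

We now verify \eqref{eq:TC} for $V^q_\infty$. By \eqref{eq:sand2}, the sequence $V^q_\infty(\tau_n)-\xi^q$ is uniformly integrable, its negative part tends to zero in probability, and its positive part does so on $\{\nu=0\}$. By \eqref{eq:FA}, it remains to treat the positive part on $\{A_\zeta<\infty\}$. Set
\[
\Xi:=1+\int\big(x^2+2(|q|+1)|x|\big)\,d\mu+\int_t^\zeta R(y^x_s)\,ds,\qquad Z_s:=\E[\Xi\,|\,\F_s].
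\]
For $N>|q|$ and $|j-q|\le1$, we have $Z_s\ge1+V^j_N(s)$. Therefore
\[
F^q(V_N(s))\le\bar\Lambda(s)\big(Z_s-V^q_N(s)\big),
\]
and $e^{-A_s}(Z_s-V^q_N(s))$ is a supermartingale on each $[t,\tau_l]$. Let $l\to\infty$, using \eqref{eq:TC} for $V_N$, and then let $N\to\infty$. This gives
\[
V^q_\infty(\tau_n)\le Z_{\tau_n}-\E\big[e^{-(A_\zeta-A_{\tau_n})}(\Xi-\xi^q)\,\big|\,\F_{\tau_n}\big].
\]
The right-hand side converges in $L^1$ to $\Xi-(\Xi-\xi^q)\1_{\{A_\zeta<\infty\}}$, which equals $\xi^q$ on $\{A_\zeta<\infty\}$. So $V_\infty$ is a strong solution. It is the smallest one by Section~\ref{s:1}. This proves (i) and (ii).

\subsection{Uniqueness and Optimal Quotes}
Assume that \eqref{eq:FA} holds and $m$ is locally bounded. With $x=0$, \eqref{eq:sand2} gives $V^*_\infty\le m$ and $\E V^*_\infty(\tau_n)\to0$. So $V_\infty$ belongs to the class described in (iii).

Let $\pi$ be a strategy with $J_\infty(\pi)>-\infty$. The two terms of $r^\pi$ are bounded above by $h^b$ and $h^a$. Hence both are integrable, and $\E\int q_s^2\,\mu(ds)<\infty$. For $N>|q|$, let $\pi^N$ post the bid of $\pi$ when $-N\le q_{s-}<N$ and the ask of $\pi$ when $-N<q_{s-}\le N$, and withdraw the respective quote otherwise. Its inventory is $(-N)\vee(q_s\wedge N)$. For such a strategy, $J_\infty$ agrees with the objective $J$ for the limit $N$. Dominated convergence and Theorem~\ref{thm:ver} give
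\begin{equation}\label{eq:up}
J_\infty(t,p,q;\pi)=\lim_{N\to\infty}J_\infty(t,p,q;\pi^N)\le V^q_\infty(t,p).
\end{equation}

Now let $V$ be any strong solution in the class of (iii), and let $\pi$ be its feedback strategy. Identity \eqref{eq:dynkin} holds with $\delta^\pi=0$ if $\tau_n$ is replaced by $\tau_n\wedge\inf\{s:|q_s|\ge N\}$. Since $V^*$ is locally bounded, Fatou's lemma as $N\to\infty$ yields
\[
V^q(t,p)\le\E\Big[V^{q_{\tau_n}}(\tau_n)+\int_t^{\tau_n}\big(r^\pi_s-\gamma q_s^2\varsigma(s)^2\big)ds\Big].
\]
Along a subsequence, we have a.s.\ $V^j(\tau_n)\to\xi^j$ for all $j$, and $V^*(\tau_n)\to0$ on $\{A_\zeta=\infty\}$. On $\{A_\zeta<\infty\}$, the inventory is eventually constant, so $V^{q_{\tau_n}}(\tau_n)\to-\nu q_\zeta^2$. On $\{A_\zeta=\infty\}$, we have $\nu=0$ and $\limsup_nV^{q_{\tau_n}}(\tau_n)\le0$. The positive parts of the variables in the expectation are uniformly integrable. Fatou's lemma, \eqref{eq:up}, and the minimality of $V_\infty$ give
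\[
V^q(t,p)\le J_\infty(t,p,q;\pi)\le V^q_\infty(t,p)\le V^q(t,p).
\]
Hence $V=V_\infty$, and its feedback strategy is optimal. This proves (iii). \qed

\end{document}
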